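\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{dff}{Definition}

\newcommand\K{\mathbf{K}}
\newcommand\I{\mathbf{I}}
\newcommand\D{\mathbf{D}}
\newcommand\E{\mathbf{E}}
\newcommand\m{\mathbf{m}}
\newcommand\N{\mathbb{N}}
\newcommand\ch{\mathcal{H}}
\newcommand\FS{\Sigma^*}
\newcommand\IS{\Sigma^\infty}
\newcommand\lea{<^+}
\newcommand\eqa{=^+}
\newcommand\lem{\stackrel{\ast}{<}}

\title{Outliers in Dynamics by Random Coloring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epstein proved that aperiodic dynamics over infinite sequences almost surely visit ever greater outliers of any computable measure, provided the dynamics are computable or have finite mutual information with the halting sequence. We give a short proof of both cases, with slightly better bounds. The proof uses a random coloring of strings, and the only result it quotes is the coding theorem.
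\end{abstract}

\section{Introduction}

An outlier is a data point that a given model explains poorly. Algorithmic information theory measures this by the deficiency of randomness. For an infinite sequence $\beta\in\IS$ and a computable probability measure $\mu$ over $\IS$, the deficiency is
$$\D(\beta|\mu)=\sup_{y\sqsubset\beta}\big(-\log\mu(y)-\K(y|\langle\mu\rangle)\big),$$
where $y$ ranges over the prefixes of $\beta$, $\K$ is prefix complexity, and $\langle\mu\rangle$ is a program for $\mu$.

In \cite{Epstein21}, Epstein showed that an algorithm which samples many distinct objects is likely to sample an outlier. In \cite{Epstein22a}, he treated ergodic dynamics, and in \cite{Epstein22b}, he removed the assumption of ergodicity. There, a dynamical system $(\lambda,\delta)$ draws a starting state from a probability measure $\lambda$ over $\IS$ and then iterates a continuous map $\delta:\IS\to\IS$. The system is required to be \emph{aperiodic}: for $\lambda$-a.e.\ starting state, no state is visited twice. We prove the following, where $\ch$ is the halting sequence and $\I$ is mutual information.

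\medskip
\noindent\textbf{Theorem.} \textit{There is a constant $d\in\N$ with the following property. Let $\mu$ be a computable probability measure over $\IS$, and let $(\lambda,\delta)$ be an aperiodic system that is computable or has $\I((\lambda,\delta):\ch)<\infty$. Then $\lambda$-a.e.\ starting state $\alpha$ has an $s\in\N$ such that, for all natural numbers $n<m$,
\begin{equation}
\label{eq:main}
\text{at least $2^n$ of the first $2^m$ states $\beta$ have }\ \D(\beta|\mu)>m-n-d\log m-s.
\end{equation}
The least such $s$, written $s_\alpha$, satisfies
$$\E_{\alpha\sim\lambda}[s_\alpha-d\log(s_\alpha+1)]<\I((\lambda,\delta):\ch)+O(1).$$
If the system is computable, then $\E_{\alpha\sim\lambda}[s_\alpha]<\K(\lambda,\delta)+O(1)$.}
\medskip

This contains the main theorem of \cite{Epstein22b} in both its general and its computable form (Theorem 4 and Corollary 2 there). The original bounds have $O(\log\K(\mu))$ in place of $O(1)$, and they subtract $O(\log s_\alpha)$ in the computable case as well.

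The proof in \cite{Epstein22b} extracts outliers one at a time from a series of random hitting sets. It then relies on the bound on stochasticity by information with $\ch$, on two lemmas about left-total machines, and on conservation of information. Two shorter arguments are known for finding a single outlier. The one in \cite{Epstein22a}, which is the closest to ours, applies one random hitting set to a computable sampling method. The one in \cite{Epstein23} handles uncomputable sets without left-total machines, but it quotes the outlier bound for finite sets of numbers.

Our proof replaces hitting sets by a coloring. Color strings at random with about $2^k/m$ colors, where $k=m-n$. With high probability, every $2^k$ consecutive states among the first $2^m$ show all the colors on their prefixes of a suitable length. Whatever $\mu$ is, some color has measure at most about $m2^{-k}$. If the coloring has a short description, the states of that color are outliers, and there is one in each of $2^n$ disjoint blocks. For a computable system, a coloring with a short description is found by search; this case needs only Section~\ref{sec:lists} and the proof of Theorem~\ref{thr:comp}. For a general system, we search for a coloring that works for most of the universal probability.

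Several ingredients are borrowed. Lemma~\ref{lmm:color} is the standard union bound for hypergraph colorings, which goes back to \cite{Erdos63}. Rounding a prefix length up to a busy beaver time comes from \cite{Epstein21}, and Lemma~\ref{lmm:times} is a variant of the version in \cite{Epstein23}. Discarding the last $2^{-j}$ of an enumerated semimeasure appears in the treatment of partial sampling methods in \cite{Epstein22a}. Deriving information about $\ch$ from membership in a set of small universal probability follows \cite{Levin13,BienvenuPo16}. Lemma~\ref{lmm:avg} uses the averaging argument of \cite{Vereshchagin21}. What this paper adds is the use of one coloring for all outliers and all measures, and the choice of a least index in Theorem~\ref{thr:seq}, which pays for the prefix length and the coloring together.

\section{Conventions}

The sets of finite and infinite binary strings are $\FS$ and $\IS$. The length of $x$ is $\|x\|$, and $\Sigma^{\le t}$ is the set of strings of length at most $t$. We abbreviate $\mu(y\IS)$ to $\mu(y)$. Finite objects are identified with their codes, and the code of a tuple is at least as long as each entry. Logarithms are binary, and $O(\log a)$ means $O(\log(a+2))$. The relations $\lea$ and $\eqa$ hold up to an additive constant, and $\lem$ up to a multiplicative one. All constants depend only on a fixed universal prefix-free machine $U$.

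For a finite or infinite auxiliary input $y$, $\K(x|y)$ is the length of a shortest $p$ with $U_y(p)=x$, and the universal probability $\m(x|y)$ is the sum of $2^{-\|p\|}$ over all such $p$. An empty $y$ is omitted. The halting sequence $\ch$ is the characteristic sequence of the domain of $U$. A \emph{semimeasure} is a nonnegative function on $\FS$ with sum at most $1$.

The \emph{coding theorem} (see \cite{Gacs21}) says that $\K(x|y)\eqa-\log\m(x|y)$. It also says that if a fixed algorithm, given $y$ and a finite parameter $z$, approximates a semimeasure $q$ from below, then
\begin{equation}
\label{eq:coding}
\K(x|y)\lea-\log q(x)+\K(z).
\end{equation}

\section{Lists of Strings}
\label{sec:lists}

This section has integer parameters $1\le k\le m$ and $j\ge0$. The number of colors is
$$C=\max\{1,\lfloor 2^k/(2m+j)\rfloor\}.$$
A \emph{list} is a tuple of $2^m$ distinct strings of a common length, called its \emph{depth}. A \emph{coloring} is a map $c:\Sigma^{\le t}\to\{1,\dots,C\}$, for some $t$. It \emph{covers} a list if the list has depth at most $t$ and every $2^k$ consecutive entries receive all $C$ colors.

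\begin{lmm}
\label{lmm:color}
For every semimeasure $Q$ on the lists of depth at most $t$, there is a coloring of $\Sigma^{\le t}$ whose uncovered lists have total $Q$-weight at most $2^{-j}$.
\end{lmm}

\begin{proof}
Color the strings uniformly and independently. A given color is absent from $2^k$ given strings with probability $(1-1/C)^{2^k}\le e^{-(2m+j)}$; the left side is $0$ if $C=1$. There are at most $2^m$ colors, and a list has at most $2^m$ runs of $2^k$ consecutive entries. So each list of depth at most $t$ is uncovered with probability at most $2^{2m}e^{-(2m+j)}\le2^{-j}$. Hence the expected uncovered weight is at most $2^{-j}$.
\end{proof}

\begin{lmm}
\label{lmm:light}
Suppose the length $L$ prefixes of $\beta_1,\dots,\beta_{2^m}\in\IS$ form a list covered by $c$. Then for every computable probability measure $\mu$, any $2^k$ consecutive terms include a $\beta$ with
$$\D(\beta|\mu)>k-\K(c,L)-O(\log(m+j)).$$
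\end{lmm}

\begin{proof}
The colors split the strings of length $L$ into $C$ classes, one of which has $\mu$-measure at most $1/C$. So given $\langle\mu\rangle$ and $z=(c,L,m,k,j)$, we can find a class $S$ of measure less than $2/C$. The function $C\mu(y)/2$, restricted to $S$, is a semimeasure. By \eqref{eq:coding}, each $y\in S$ has
$$-\log\mu(y)-\K(y|\langle\mu\rangle)>\log C-\K(z)-O(1)>k-\K(c,L)-O(\log(m+j)),$$
where the left side is infinite if $\mu(y)=0$. Since $c$ covers the list, any $2^k$ consecutive terms include one with a prefix in $S$.
\end{proof}

\section{Settling Times}

Let $\m_t(x)$ be computable nonnegative rationals that are nondecreasing in $t$ and converge to $\m(x)$, with $\m_t(x)=0$ when $\|x\|>t$. Put $\Omega_t=\sum_x\m_t(x)$ and $\Omega=\sum_x\m(x)$. Since $\m$ is positive everywhere, $\Omega_t<\Omega\le1$. The integer $w_i(t)=\lfloor2^i\Omega_t\rfloor$ consists of the first $i$ binary digits of $\Omega_t$. It is nondecreasing in $t$ and less than $2^i$. The \emph{settling time} $t_i$ is the first time at which $w_i$ takes its final value.

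\begin{lmm}
\label{lmm:times}
The sequence $0=t_0\le t_1\le\cdots$ is unbounded and computable from $\ch$. Moreover:
\begin{enumerate}
\item[(a)] $\Omega-\Omega_{t_j}\le2^{-j}$.
\item[(b)] If $i\le j$, then $\K(t_i,t_j)<j+O(\log j)$.
\item[(c)] If $t_{i-1}\le\ell<t_i$, then a fixed algorithm computes $t_i$ from $\ell$ and $i$.
\end{enumerate}
\end{lmm}

\begin{proof}
The value $w_{i+1}(t)$ determines $w_i(t)$, so $t_i\le t_{i+1}$. With $\ch$ we can decide whether $w_i$ changes after a given time, and so find $t_i$. From time $t_j$ on, $\Omega_t$ stays in an interval of length $2^{-j}$. This gives (a), and since $\Omega_t<\Omega$ for all $t$, it also shows that the sequence is unbounded.

For (b), specify $i$, $j$, and the $j$ digits of the final value of $w_j$, and wait for $w_i$ and $w_j$ to reach their final values. In (c), the first $i-1$ digits are fixed from time $\ell$ on. So $w_i$ changes exactly once more, when its last digit goes from $0$ to $1$. Thus $t_i$ is the first $t>\ell$ with $w_i(t)\ne w_i(\ell)$.
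\end{proof}

\section{Lists of Infinite Strings}

A sequence $Z=(\beta_1,\beta_2,\dots)$ of infinite strings is used as an auxiliary input by interleaving its bits. The following quantity measures how much information about $\ch$ can be extracted from $Z$.

\begin{dff}
$h(Z)=\max\big\{1,\ \sup_x\big(\K(x)-\K(x|\ch)-\K(x|Z)\big)\big\}$.
\end{dff}

\begin{thr}
\label{thr:seq}
Let $Z$ have distinct terms and $h=h(Z)<\infty$. Let $\mu$ be a computable probability measure, and let $1\le k\le m$. Then any $2^k$ consecutive terms among the first $2^m$ terms of $Z$ include a $\beta$ with
$$\D(\beta|\mu)>k-h-O(\log(m+h)).$$
\end{thr}

\begin{proof}
For each $j\ge0$, apply Lemma~\ref{lmm:color} with $t=t_j$ and with $Q$ the restriction of $\m_{t_j}$ to lists. Let $c_j$ be the lexicographically first coloring that satisfies the lemma. It is computable from $(m,k,j,t_j)$. Let $B_j$ be the set of all lists not covered by $c_j$. This includes the lists of depth greater than $t_j$, on which $\m_{t_j}$ vanishes. By Lemma~\ref{lmm:times}(a),
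\begin{equation}
\label{eq:small}
\m(B_j)\le\m_{t_j}(B_j)+(\Omega-\Omega_{t_j})\le2^{1-j}.
\end{equation}

Let $\ell$ be the least length at which $\beta_1,\dots,\beta_{2^m}$ have distinct prefixes. Take $i\ge1$ with $t_{i-1}\le\ell<t_i$, and let $x$ be the list of their prefixes of length $t_i$. Now let $j$ be the \emph{least} index such that $c_j$ covers $x$. It exists by \eqref{eq:small}, because $\m(x)>0$. Covering requires $t_j\ge t_i>t_{i-1}$, so $j\ge i\ge1$.

By Lemma~\ref{lmm:times}(b), $\K(c_j,t_i)<j+O(\log(m+j))$. So by Lemma~\ref{lmm:light}, any $2^k$ consecutive terms among the first $2^m$ include a $\beta$ with
\begin{equation}
\label{eq:def}
\D(\beta|\mu)>k-j-O(\log(m+j)).
\end{equation}

It remains to bound $j$. By minimality, $x\in B_{j-1}$. By \eqref{eq:small}, the restriction of $2^{j-2}\m$ to $B_{j-1}$ is a semimeasure, and it can be approximated from below given $\ch$ and $(m,k,j)$. So \eqref{eq:coding} gives
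$$\K(x|\ch)<\K(x)-j+O(\log(m+j)).$$
Given $Z$, $m$ and $i$, we can compute $\ell$, then $t_i$ by Lemma~\ref{lmm:times}(c), and then $x$. As $i\le j$, this shows $\K(x|Z)=O(\log(m+j))$. The definition of $h$ now yields
$$j<h+O(\log(m+j)).$$
Hence $m+j=O(m+h)$ and $j<h+O(\log(m+h))$. Substituting into \eqref{eq:def} completes the proof.
\end{proof}

\section{Outliers in Dynamics}

We now apply Theorem~\ref{thr:seq} to the orbit $Z_\alpha=(\alpha,\delta(\alpha),\delta^2(\alpha),\dots)$.

\begin{dff}[\cite{Levin74}]
For finite strings, $\I(x:y)=\K(x)+\K(y)-\K(x,y)$. For $\rho,\sigma\in\IS$,
$$\I(\rho:\sigma)=\log\sum_{x,y\in\FS}\m(x|\rho)\,\m(y|\sigma)\,2^{\I(x:y)}.$$
\end{dff}

As in \cite{Epstein22b}, an \emph{encoding} of $(\lambda,\delta)$ is a sequence $\rho\in\IS$ from which a fixed universal algorithm computes each $\lambda(y)$ to any precision, and computes $\delta(\alpha)$ when also given $\alpha$. The term $\I((\lambda,\delta):\ch)$ is the infimum of $\I(\rho:\ch)$ over all encodings. For a computable system, $\K(\lambda,\delta)$ is the length of a shortest prefix-free program for the pair.

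\begin{lmm}
\label{lmm:avg}
$\E_{\alpha\sim\lambda}\big[2^{h(Z_\alpha)}\big]\lem2^{\I((\lambda,\delta):\ch)}$.
\end{lmm}

\begin{proof}
Let $\rho$ be any encoding, and let $q(x)=\E_{\alpha\sim\lambda}[\m(x|Z_\alpha)]$, which is a semimeasure. A halting computation reads finitely many bits of $Z_\alpha$, and $\rho$ computes these from finitely many bits of $\alpha$. So each set $\{\alpha:U_{Z_\alpha}(p)=x\}$ is a union of cylinders that can be enumerated from $\rho$. Thus $q$ can be approximated from below given $\rho$, and $q(x)\lem\m(x|\rho)$ by the coding theorem. Bounding the supremum in $h$ by a sum, and using $\I(x:x)\eqa\K(x)$,
$$\E_{\alpha\sim\lambda}\big[2^{h(Z_\alpha)}\big]\lem1+\sum_xq(x)\,\m(x|\ch)\,2^{\K(x)}\lem\sum_x\m(x|\rho)\,\m(x|\ch)\,2^{\I(x:x)}\le2^{\I(\rho:\ch)}.$$
The summand $1$ is absorbed by the term for the empty string, which is at least a positive constant. Take the infimum over $\rho$.
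\end{proof}

Let $d\in\N$ be a sufficiently large constant. Let $s_\alpha$ be the least $s\in\N$ such that \eqref{eq:main} holds for all $n<m$, or $\infty$ if there is none. This is a Borel function of $\alpha$, because $\delta$ is continuous and $\D(\cdot|\mu)$ is lower semicontinuous.

\begin{thr}[Outliers in Dynamics]
\label{thr:dyn}
Let $\mu$ be a computable probability measure and $(\lambda,\delta)$ an aperiodic system with $\I((\lambda,\delta):\ch)<\infty$. Then $s_\alpha$ is finite $\lambda$-a.e., and
$$\E_{\alpha\sim\lambda}[s_\alpha-d\log(s_\alpha+1)]\lea\I((\lambda,\delta):\ch).$$
\end{thr}

\begin{proof}
For a.e.\ $\alpha$, the orbit has distinct terms, and $h=h(Z_\alpha)$ is finite by Lemma~\ref{lmm:avg}. Given $n<m$, cut the first $2^m$ states into $2^n$ blocks of $2^{m-n}$ consecutive states. By Theorem~\ref{thr:seq}, each block has a state of deficiency greater than $m-n-h-d\log(m+h)$. Since $m+h\le m(h+1)$,
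$$s_\alpha\le h+d\log(h+1)+1.$$
It follows that $s_\alpha-d\log(s_\alpha+1)\le h+1$: this is trivial if $s_\alpha\le h$, and otherwise $\log(h+1)\le\log(s_\alpha+1)$. Finally, Jensen's inequality and Lemma~\ref{lmm:avg} give $\E[h]\le\log\E[2^h]\lea\I((\lambda,\delta):\ch)$.
\end{proof}

For computable systems, Lemmas~\ref{lmm:color} and~\ref{lmm:light} alone give a bound with no logarithmic correction.

\begin{thr}[Computable Dynamics]
\label{thr:comp}
Let $\mu$ be a computable probability measure and $(\lambda,\delta)$ a computable aperiodic system. Then $s_\alpha$ is finite $\lambda$-a.e., and $\E_{\alpha\sim\lambda}[s_\alpha]\lea\K(\lambda,\delta)$.
\end{thr}

\begin{proof}
Let $1\le k\le m$ and $r\ge1$, and put $j=m+r$. By aperiodicity, for large $L$ the length $L$ prefixes of the first $2^m$ states are distinct with probability greater than $1-2^{-j}$. Apply Lemma~\ref{lmm:color} with $Q(x)$ the probability that these prefixes form the list $x$. It gives a coloring $c$ such that they form a covered list with probability greater than $1-2^{1-j}$. This probability can be approximated from below using a program for $(\lambda,\delta)$. So a search finds such a pair $(c,L)$, with
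$$\K(c,L)<\K(\lambda,\delta)+O(\log(m+r)).$$

Let $r_\alpha$ be the least $r$ such that, for all $1\le k\le m$, the coloring found for $(m,k,r)$ covers the corresponding prefixes of the orbit of $\alpha$. Then
$$\lambda\{\alpha:r_\alpha>r\}\le\sum_{m\ge1}m2^{1-m-r}=2^{2-r},$$
so $r_\alpha$ is finite a.e.\ and $\E[r_\alpha]=O(1)$. Given $n<m$, cut the first $2^m$ states into $2^n$ blocks of $2^{m-n}$ consecutive states. By Lemma~\ref{lmm:light}, each block has a state of deficiency greater than $m-n-\K(\lambda,\delta)-d\log(m+r_\alpha)$. Thus $s_\alpha\le\K(\lambda,\delta)+d\log(r_\alpha+1)+1$. Take expectations.
\end{proof}

\section{Discussion}

The colorings are chosen without reference to $\mu$, which is why the term $O(\log\K(\mu))$ disappears. In fact $h(Z_\alpha)$ and $r_\alpha$ do not depend on $\mu$, so for a.e.\ $\alpha$ a single $s$ satisfies \eqref{eq:main} for all computable $\mu$ at once. The measure is used only in Lemma~\ref{lmm:light}, through approximations to its values. So the proofs also apply to an uncomputable $\mu$, if $\langle\mu\rangle$ in the definition of $\D$ is taken to be a fixed infinite sequence that supplies these approximations.

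The proofs also say when the outliers occur. Under the hypotheses of Theorem~\ref{thr:dyn} or Theorem~\ref{thr:comp}, a.e.\ orbit has an $s$ such that, for all $1\le k\le m$, every $2^k$ consecutive states among the first $2^m$ include one of deficiency greater than $k-d\log m-s$. We have not tried to determine the least possible value of $d$.

\end{document}
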